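# The Exact Price of Rademacher Measurements in Monotone Single-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen & Banerjee (2017) observed that the parameter of a monotone single-index model cannot be estimated consistently from Rademacher measurements. We determine exactly how much is lost. In every dimension, two indistinguishable parameters are less than $45^\circ$ apart. Without noise, the worst-case limiting error of Chen & Banerjee's U-statistic estimator is $30^\circ$. The best error that any estimator can guarantee is
$$\rho^*=\arctan\sqrt{12-4\sqrt3-2\sqrt6}\approx 22.573^\circ .$$
All three constants are sharp. For $s$-sparse parameters in $\mathbb R^p$, a closed-form correction of the U-statistic attains $\rho^*$, with no additive term, from $O(s\log(ep/s))$ noiseless measurements. Under arbitrary noise, $\rho^*$ can be approached at the rate $\sqrt{s\log(ep/s)/n}$, and to any fixed accuracy in polynomial time.

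## 1. Introduction

A single-index model relaxes linear regression by passing the linear measurement through an unknown function. We consider the monotone version
$$y=f(\langle\theta^*,x\rangle+\epsilon), \tag{1}$$
where $\theta^*\in\mathbb R^p$ is a unit vector, $f$ is unknown and strictly increasing, and the noise $\epsilon$ is independent of $x$. Given $n$ independent observations, Chen & Banerjee (2017) estimate $\theta^*$ from the U-statistic
$$\hat h=\frac1{n(n-1)}\sum_{i\ne j}\operatorname{sign}(y_i-y_j)\,(x_i-x_j). \tag{2}$$

Their analysis assumes that $x$ is Gaussian. They justify this by their Claim 1: if $x$ is uniform on $\{\pm1\}^p$, two parameters a constant distance apart can produce identical noiseless data. The claim leaves the size of the obstruction open. Could indistinguishable parameters become nearly orthogonal as $p$ grows? If not, what is the best possible guarantee? The answer consists of three numbers.

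- **Ambiguity:** The supremum of the angle between indistinguishable parameters is $45^\circ$.
- **The U-statistic:** Without noise, the worst-case limiting error of the estimator based on (2) is $30^\circ$.
- **Minimax error:** The best guarantee is $\rho^*\approx22.573^\circ$, slightly more than half the ambiguity. It is reached at the usual sample size of compressed sensing, and further data cannot improve it.

Earlier work on non-Gaussian measurements takes two routes. The first restores consistency through extra assumptions, such as elliptical distributions (Tan, 2016; Goldstein et al., 2018) or a designed dither (Dirksen & Mendelson, 2021). The second bounds the bias of a particular estimator (Genzel & Kutyniok, 2018). For one-bit responses, Ai et al. (2014) obtain an error floor of order $\|\theta^*\|_\infty^{1/4}$, and Goldstein & Wei (2019) obtain $\|\theta^*\|_\infty^{1/2}$. These bounds are uninformative when $\theta^*$ has a large entry, and their counterparts for smooth transfers depend on the derivatives of the transfer.

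Partial identification with discrete regressors is familiar in econometrics (Komarova, 2013). Linear orderings of the cube are studied as comparative probabilities (Kraft et al., 1959) and Boolean term orders (Maclagan, 1999). The closest geometric result we know is that of Kurz (2018), who bounds the diameter of the set of weights representing one threshold function in terms of the largest weight and the threshold. Theorem 1(b) below is an analogue for full orderings, with the optimal constant. We know of no earlier determination of the three constants above.

In this paper, we view $\mathbb E\hat h$ as a subgradient of a norm. Khintchine-type inequalities for this norm show that $\mathbb E\hat h$ can only be a poor estimate when one or two coordinates of $\theta^*$ dominate. The two largest entries of $\hat h$ reveal enough about this situation to correct it. Throughout, $c,C$ denote positive absolute constants whose values may change.

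Section 2 presents the estimators and their guarantees. Section 3 treats noisy responses, Section 4 contains the proofs, and Section 5 concludes.

## 2. Structured Estimation under Rademacher Measurement

### 2.1. Assumptions and Preliminaries

Let $p\ge3$ and $n\ge2$, and let $x$ be uniform on $\{\pm1\}^p$. We write $\angle(a,b)$ for the angle between two vectors, $a_{j:}=(a_j,\dots,a_p)$, and $\operatorname{sign}(0)=0$. With $(x',y',\epsilon')$ an independent copy of $(x,y,\epsilon)$, put
$$\xi=(x-x')/2 .$$
The entries of $\xi$ are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.

Call $a$ and $b$ *equivalent* if they order the cube identically, that is, if $\operatorname{sign}\langle a,\xi\rangle=\operatorname{sign}\langle b,\xi\rangle$ for all $\xi\in\{-1,0,1\}^p$.

Equivalent parameters are indistinguishable without noise. Indeed, $\langle b,x\rangle\mapsto f(\langle a,x\rangle)$ is then strictly increasing on a finite set, so it extends to a transfer function for $b$. Conversely, under any noise,
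$$\mathbb E[\operatorname{sign}(y-y')\mid x,x']=\psi(\langle\theta^*,\xi\rangle),\qquad \psi(w)=\mathbb E\operatorname{sign}(2w+\epsilon-\epsilon'). \tag{3}$$
The function $\psi$ is odd and nondecreasing, and $\psi(w)\ge\mathbb P(|\epsilon-\epsilon'|<2w)>0$ for $w>0$. So parameters that produce the same law of $(x,y)$ are equivalent.

**Theorem 1** *Let $a,b$ be equivalent unit vectors. Then*

*(a) $\angle(a,b)<45^\circ$;*

*(b) $\sin\angle(a,b)\le\min_{t\in\mathbb R}\|a-tb\|_1\le\|a\|_\infty$.*

**Remark:** Both parts are sharp. The vectors $(1,\dots,1,t,0,\dots,0)$ with $r$ ones and $0<t<1$ are all equivalent. Normalize them, and let $t\to1$ for $a$ and $t\to0$ for $b$. Then $\sin\angle(a,b)$ and $\|a\|_\infty$ both tend to $(r+1)^{-1/2}$, and $r=1$ gives $45^\circ$. Thus the supremum of the distance in Claim 1 of Chen & Banerjee is $\sqrt{2-\sqrt2}$, and a constant distance is possible only when $\theta^*$ has an entry of constant size.

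To encode structure, we assume $\theta^*\in\mathcal C$, where $\mathcal C$ is a known union of $M$ subspaces of dimension at most $k$. Each subspace is defined by equations of the form $\theta_i=0$ or $\theta_i=\theta_j$. For a confidence parameter $\tau\ge1$, put
$$d=k+\log M,\qquad \eta_n=\sqrt{(d+\tau)/n}.$$

Our main tool is the norm
$$N(v)=\mathbb E|\langle v,x-x'\rangle|=2\,\mathbb E|\langle v,\xi\rangle| .$$
A *comparison rule* is a function $\sigma:\{-1,0,1\}^p\to[-1,1]$. We set $h_\sigma=2\,\mathbb E[\sigma(\xi)\xi]$, so that $\langle h_\sigma,v\rangle\le N(v)$ for all $v$. The subdifferential $\partial N(a)$ consists of the $h_\sigma$ for which $\sigma(\xi)=\operatorname{sign}\langle a,\xi\rangle$ whenever $\langle a,\xi\rangle\ne0$. Each of them satisfies $\langle h_\sigma,a\rangle=N(a)$.

Write $h(a)$ for the subgradient given by $\sigma=\operatorname{sign}\langle a,\cdot\rangle$. Without noise, $\mathbb E\hat h=h(\theta^*)$.

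### 2.2. Projected and Corrected Estimators

**Projected Estimator:** Let $\tilde h$ be a nearest point of $\mathcal C$ to $\hat h$. After normalization, this is the constrained estimator of Chen & Banerjee with constraint set $\mathcal C\cap\mathbb S^{p-1}$.

**Corrected Estimator:** For $g\in\mathbb R^p$, let $m_1\ge m_2\ge m_3$ be its three largest absolute entries. Let $v_1,v_2,v_3$ be signed standard basis vectors on the corresponding coordinates, with $\langle v_j,g\rangle=m_j$. Ties are broken arbitrarily. With $\gamma=\sqrt6-\sqrt2-1\approx0.03528$, define
$$\Phi(g)=\begin{cases}
g, & \text{(A) if } m_1\le0.3,\\
g+0.045\,(v_1+v_2), & \text{(B) if } 0.3<m_1<1-10^{-5},\\
g+0.4\,v_1, & \text{(C) if } m_1\ge1-10^{-5}\text{ and } m_1+m_2<\frac32-6\cdot10^{-5},\\
v_1+(\sqrt2-1)v_2+\gamma v_3, & \text{(D) otherwise.}
\end{cases}$$
The corrected estimator is the direction of $\Phi(\tilde h)$. The vector in (D) has squared length $13-4\sqrt3-2\sqrt6=1/\cos^2\rho^*$, and $\cos\rho^*<0.9234$.

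### 2.3. Recovery Analysis

**Theorem 2** *Let $\epsilon=0$. With probability at least $1-e^{-\tau}$,*
$$\angle(\tilde h,\theta^*)\le\min\{30^\circ,\ C\|\theta^*\|_\infty\}+C\eta_n .$$
*No smaller constant can replace $30^\circ$ for all $p$ and $\mathcal C$.*

The next theorem is our main result.

**Theorem 3** *Let $\epsilon=0$.*

*(a) If $n\ge C(d+\tau)$, then with probability at least $1-e^{-\tau}$,*
$$\angle(\Phi(\tilde h),\theta^*)\le\min\{\rho^*,\ C(\|\theta^*\|_\infty+\eta_n)\}.$$

*(b) For every $n$, every $\nu>0$ and every estimator $\hat\theta$, there are a 3-sparse $\theta^*$ and a strictly increasing $f$ such that $\angle(\hat\theta,\theta^*)\ge\rho^*-\nu$ with probability at least $1/3$.*

**Remark:** By Theorem 1, a pair of indistinguishable parameters can only give the lower bound $22.5^\circ$. The proof of (b) uses three. The dependence on $\|\theta^*\|_\infty$ in (a) is also optimal in order. By the example after Theorem 1, no estimator can guarantee an error below $\frac12\arctan r^{-1/2}$ over the $(r+1)$-sparse parameters with $\|\theta^*\|_\infty\le r^{-1/2}$.

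### 2.4. Application to Sparse Parameters

For $s$-sparse vectors, $d=O(s\log(ep/s))$, and $\tilde h$ keeps the $s$ largest absolute entries of $\hat h$. The vector $\hat h$ is computed by sorting the responses (Chen & Banerjee, 2017, Proposition 1), using mid-ranks for ties. Taking $\tau=cn$ gives the following.

**Corollary 1** *Let $s\ge3$, $\epsilon=0$ and $n\ge Cs\log(ep/s)$. The smallest angular error that can be guaranteed with probability $3/4$, for all $s$-sparse $\theta^*$ and all strictly increasing $f$, equals $\rho^*$. It is attained with probability $1-e^{-cn}$ in time $O(np+n\log n)$.*

Theorems 2 and 3(a) also cover the other two structures considered by Chen & Banerjee. Fused sparsity with $s$ jumps has $d=O(s\log(ep/s))$. Group sparsity with $s$ active groups out of $K$, each of size at most $G$, has $d=O(sG+s\log(eK/s))$.

## 3. Estimators for Noisy Responses

With noise, $\mathbb E\hat h$ need not be a subgradient of $N$ at $\theta^*$. We therefore first learn a comparison rule $\sigma$ and then apply $\Phi$ to $h_\sigma$. The noise enters only through
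$$\beta=\mathbb P(|\epsilon-\epsilon'|\le1),$$
which is positive for every noise law.

Split the sample into disjoint pairs, each giving a vector $\xi_i$ and a label $z_i=\operatorname{sign}(y_i-y_i')$. Following the maximum rank correlation method of Han (1987), let $\hat b$ maximize $\sum_iz_i\operatorname{sign}\langle b,\xi_i\rangle$ over $b\in\mathcal C$.

**Theorem 4** *Let the noise in (1) have any distribution.*

*(a) With probability at least $1-e^{-\tau}$,*
$$\angle\big(\Phi(h(\hat b)),\theta^*\big)\le\rho^*+C\eta_n/\beta .$$

*(b) Suppose that $\beta$ is known and that projection onto $\mathcal C$ takes polynomial time. For $0<\nu<1$, there is a randomized estimator with error at most $\rho^*+\nu$ with probability at least $1-2e^{-\tau}$. It uses $n=O\big((d+\tau)(\beta\nu)^{-C}\big)$ observations and time polynomial in $n$ and $p$.*

**Remark:** Any positive lower bound on $\beta$ may be used in its place. We do not claim that the estimator in (a) is efficiently computable. The constant $\rho^*$ is optimal over all noise laws because zero noise is among them. For a particular noise law, a smaller error may be possible.

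## 4. Lemmas and Proofs

### 4.1. Technical Lemmas

In the first lemma, the bound $N(v)\le2\|v\|_2/\sqrt3$ is the inequality of Glasser (1962), and $N(v)\ge\|v\|_2$ is a case of a result of Havrilla & Tkocz (2021). The lower bound in (5) uses the method of Haagerup (1981).

**Lemma 1 (Khintchine-type bounds)** *For a unit vector $v$, with $Q=\sum_iv_i^4$,*
$$N(v)\ge|v_1|+\tfrac12N(v_{2:}), \tag{4}$$
$$\tfrac2{\sqrt\pi}\big(1-\tfrac Q8\big)\le N(v)\le\tfrac2{\sqrt\pi}\big(1+\tfrac Q4\big), \tag{5}$$
$$1\le1.09-0.09\|v\|_\infty\le N(v)\le\tfrac2{\sqrt3}. \tag{6}$$
*For every comparison rule $\sigma$ and all orthogonal signed basis vectors $u,u'$,*
$$\|h_\sigma\|_2^2\le\tfrac43,\qquad\langle h_\sigma,u\rangle\le1,\qquad\langle h_\sigma,u+u'\rangle\le\tfrac32 . \tag{7}$$

*Proof:* For (4), condition on $\xi_1$, and apply Jensen's inequality when $\xi_1\ne0$.

For (5), the identity $|z|=\frac2\pi\int_0^\infty(1-\cos tz)\,t^{-2}dt$ gives
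$$N(v)=\frac2\pi\int_0^\infty\Big(1-\prod_i\cos^2(v_it)\Big)\frac{dt}{t^2}.$$
Since $e^{z^2}\cos^2z\ge(1-z^4)_+$, the product is at least $e^{-t^2}(1-Qt^4)$. Integration gives the upper bound.

By the weighted AM–GM inequality, the product is at most $\sum_iv_i^2|\cos(v_it)|^{2/v_i^2}$, with zero entries omitted. Haagerup's integral formula states that, for $s>0$,
$$\frac2\pi\int_0^\infty\frac{1-|\cos t|^{2s}}{t^2}\,dt=\frac2{\sqrt\pi}\frac{\Gamma(s+\frac12)}{\Gamma(s)}.$$
Hence $N(v)\ge\frac2{\sqrt\pi}\sum_iv_i^2F(v_i^{-2})$, where $F(s)=\Gamma(s+\frac12)/(\sqrt s\,\Gamma(s))$. We have $F(s)\to1$ as $s\to\infty$, and
$$\log\frac{F(s+1)}{F(s)}=\frac12\log\Big(1+\frac1{4s(s+1)}\Big)\le\frac1{8s}-\frac1{8(s+1)} .$$
Telescoping gives $F(s)\ge e^{-1/(8s)}\ge1-\frac1{8s}$, which proves (5).

For the lower bound in (6), induct on the dimension, and assume $|v_1|=\|v\|_\infty=\cos\alpha$. The case $\alpha=0$ is immediate. If $\alpha\ge45^\circ$, then $Q\le|v_1|/\sqrt2$, so (5) gives $N(v)\ge1.128-0.1|v_1|$, which suffices. If $\alpha<45^\circ$, then (4) and induction give
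$$N(v)+0.09|v_1|\ge1.09\cos\alpha+0.5\sin\alpha\ge1.09 .$$
Here and below, a nonnegative combination of $\cos\alpha$ and $\sin\alpha$ is concave on $[0,90^\circ]$, so it is enough to check the endpoints of the range.

If $q$ is the quantile function of $\langle v,x\rangle$, then $N(v)=2\int_0^1(2t-1)q(t)\,dt\le2/\sqrt3$ by Cauchy–Schwarz. Finally, (7) follows from $\langle h_\sigma,\cdot\rangle\le N$, together with $N(u)=1$ and $N(u+u')=\frac32$. ∎

**Lemma 2 (Tails and small balls)**

*(a) $\mathbb P(\langle v,\xi\rangle\ge t)\le\exp(-t^2/\|v\|_2^2)$ for $t>0$.*

*(b) $\mathbb P(\langle v,\xi\rangle\ge\|v\|_2)\ge(3/32)^2$.*

*(c) For i.i.d. real variables $Z,Z'$ and $0<t\le1$, we have $\mathbb P(|Z-Z'|<t)\ge\frac t5\,\mathbb P(|Z-Z'|\le1)$.*

*Proof:* Part (a) is Hoeffding's inequality. Dvořák & Klein (2022) proved that $\mathbb P(\langle v,x\rangle\ge\|v\|_2)\ge3/32$ for every $v$. Applying this to $x$ and to $-x'$ gives (b).

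For (c), let $\pi_j=\mathbb P(jt\le Z<(j+1)t)$. Then
$$\mathbb P(|Z-Z'|\le1)\le\sum_{|i-j|\le\lceil1/t\rceil}\pi_i\pi_j\le\frac5t\sum_j\pi_j^2\le\frac5t\,\mathbb P(|Z-Z'|<t).\qquad∎$$

**Lemma 3 (Subgradients preserve order)** *Let $h\in\partial N(a)$, and let $u,u'$ be signed basis vectors with $t=\langle u-u',a\rangle>0$. Let $U$ be the sum of $a_i\xi_i$ over the coordinates where both $u$ and $u'$ vanish. Then*
$$\langle u-u',h\rangle\ge\tfrac12\,\mathbb P(|U|<t/2).$$
*If $\|a\|_2=1$, the right side is at least $t/40$.*

*Proof:* Write $h=h_\sigma$, with $\sigma$ as in the description of $\partial N(a)$, and put $Z=\langle u-u',\xi\rangle$. The reflection $R$ that exchanges $u$ and $u'$ is a signed permutation, so it preserves the law of $\xi$. Therefore
$$\langle u-u',h\rangle=\mathbb E\big[(\sigma(\xi)-\sigma(R\xi))Z\big].$$
The difference $\langle a,\xi\rangle-\langle a,R\xi\rangle$ has the sign of $Z$, so the integrand is nonnegative. It equals 4 when $|Z|=2$ and $|U|<t/2$. These two events are independent, and $\mathbb P(|Z|=2)\ge\frac18$. This proves the first claim.

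If $\|a\|_2=1$, then $t\le2$, and $U$ is a difference of two i.i.d. variables with $\mathbb EU^2\le\frac12$. Chebyshev's inequality and Lemma 2(c) give $\mathbb P(|U|<t/2)\ge t/20$. ∎

### 4.2. Analysis of the Correction

The following deterministic lemma is the core of the paper.

**Lemma 4 (Exact correction)** *Let $\eta_0=10^{-6}$. If $a\ne0$, $h\in\partial N(a)$ and $\|g-h\|_2\le\eta_0$, then $\angle(\Phi(g),a)\le\rho^*$.*

*Proof:* Assume $\|a\|_2=1$. By Lemma 3, after a signed permutation of the coordinates we have both
$$a_1\ge a_2\ge\dots\ge0\quad\text{and}\quad h_1\ge h_2\ge\dots\ge0.$$
Write $a_1=\cos\alpha$.

**The selected coordinates.** For $j\le3$ we have $|m_j-h_j|\le\eta_0$. Hence, using Lemma 3 for the second inequality,
$$\langle e_j-v_j,h\rangle\le2\eta_0,\qquad\langle v_j,a\rangle\ge a_j-80\eta_0 . \tag{8}$$
In cases (A)–(C), $\Phi(g)=g+\lambda_1v_1+\lambda_2v_2$ with $\lambda_1\ge\lambda_2\ge0$ and $\lambda_1+\lambda_2\le0.4$. By (7) and (8),
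$$\cos\angle(\Phi(g),a)\ge\frac{P-33\eta_0}{D+\eta_0}, \tag{9}$$
where
$$P=N(a)+\lambda_1a_1+\lambda_2a_2,\qquad D=\sqrt{\tfrac43+2\lambda_1+\lambda_2+\lambda_1^2+\lambda_2^2}.$$
We show in each of these cases that the ratio in (9) exceeds $0.9237>\cos\rho^*$.

**What the tests reveal.** Let $V_j=\sum_{i\ge j}a_i\xi_i$ and $h=h_\sigma$. We have
$$1-h_1=2\,\mathbb E\big[|\xi_1|-\sigma(\xi)\xi_1\big],\qquad \tfrac32-h_1-h_2=2\,\mathbb E\big[|\xi_1+\xi_2|-\sigma(\xi)(\xi_1+\xi_2)\big].$$
Conditioning on $\xi_1$ in the first expression gives
$$2\,\mathbb P(V_2>a_1)\le1-h_1\le2\,\mathbb P(V_2\ge a_1). \tag{10}$$
In the second, the values $(\xi_1,\xi_2)=\pm(1,0),\pm(0,1),\pm(1,1)$ contribute between $\mathbb P(V_3>t)$ and $\mathbb P(V_3\ge t)$, with $t=a_1,a_2,a_1+a_2$ respectively. So
$$\mathbb P(V_3>a_2)\le\tfrac32-h_1-h_2\le3\,\mathbb P(V_3\ge a_2). \tag{11}$$

Put $L_1=\|(a_3,a_5,\dots)\|_2$, $L_2=\|(a_4,a_6,\dots)\|_2$ and $L=L_1+L_2$. Since $a$ is sorted,
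$$L_2^2\le L_1^2\le a_3^2+L_2^2 . \tag{12}$$
Lemma 2(b), applied to the two blocks, gives $\mathbb P(V_3\ge L)\ge(3/32)^4$. Also $\|a_{3:}\|_2\le L$. Combining these facts with (10), (11) and Lemma 2(a) gives four implications:

1. If $\tan\alpha\le\frac14$, then $1-h_1\le2e^{-16}<10^{-6}$.
2. If $a_1<a_2+L$, then $1-h_1\ge\frac12(3/32)^4>3.8\cdot10^{-5}$.
3. If $a_2>0$ and $L\le0.3a_2$, then $\frac32-h_1-h_2\le3e^{-100/9}<4.5\cdot10^{-5}$.
4. If $a_2<L$, then $\frac32-h_1-h_2\ge(3/32)^4>7.7\cdot10^{-5}$.

**Case (A).** By (10) and Chebyshev's inequality, $h_1\ge1-(1-a_1^2)/(2a_1^2)$. Since $h_1<\frac13$, we get $\sum_ia_i^4\le a_1^2<\frac37$. Then (5) gives $P\ge1.0679$, while $D\le1.1548$.

**Case (B).** Here $D\le1.2135$, and it suffices to show $P\ge1.121$.

If $a_1^2\le\frac12$, then (5) gives
$$P\ge\frac2{\sqrt\pi}\Big(1-\frac{a_1^4+a_2^2(1-a_1^2)}8\Big)+0.045(a_1+a_2).$$
The right side is concave in $a_2\in[0,a_1]$. Its restrictions to $a_2=0$ and to $a_2=a_1$ are concave in $a_1$. So its minimum is at $(0,0)$, $(2^{-1/2},0)$ or $(2^{-1/2},2^{-1/2})$. The values there exceed $1.128$, $1.124$ and $1.121$.

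If $a_1^2>\frac12$, implication 1 gives $\frac14<\tan\alpha<1$. By (4) and (6), $N(a)\ge\cos\alpha+\frac12(1.09\sin\alpha-0.09a_2)$. Hence
$$P\ge1.045\cos\alpha+0.545\sin\alpha\ge1.124 .$$

**Case (C).** Here $D\le1.5144$, and it suffices to show $P\ge1.4$.

We claim that $\tan\alpha\le0.81$. This is clear if $a_2=0$. Otherwise, implications 2 and 3 give $a_1\ge a_2+L$ and $L>0.3a_2$. Thus
$$\tan^2\alpha\le\frac{a_2^2+L_1^2+L_2^2}{(a_2+L_1+L_2)^2}.$$
If $a_2\le L$, then (12) shows that each of $a_2,L_1,L_2$ is at most half their sum, so the ratio is at most $\frac12$. If $0.3a_2<L<a_2$, the ratio is at most $(a_2^2+L^2)/(a_2+L)^2\le1.09/1.69$. This proves the claim. By (4) and (6),
$$P\ge1.4\cos\alpha+0.5\sin\alpha\ge1.4 .$$

**Case (D).** The tests and (7) give $h_1\ge0.999$, $0.499\le h_2\le0.501$ and $h_3<0.3$. By (8), $v_1=e_1$ and $v_2=e_2$.

Put $u=\Phi(g)$. Since $\|u\|_2=1/\cos\rho^*$, the vectors within angle $\rho^*$ of $u$, together with 0, form the convex cone
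$$\mathcal U=\{w:\langle u,w\rangle\ge\|w\|_2\}.$$
It contains $e_1$ and $e_1+e_2$. Write
$$a=(a_1-a_2-L)\,e_1+(a_2-L)(e_1+e_2)+w,\qquad w=(2L,L,a_3,\dots,a_p).$$
Both coefficients are nonnegative by implications 2 and 4. It remains to prove $w\in\mathcal U$.

This is trivial if $L=0$. Otherwise rescale $a$ so that $L=1$, which does not change $\partial N(a)$. With $\Delta=L_1-L_2\in[0,1]$,
$$\|w\|_2^2=6-\tfrac12(1-\Delta^2),\qquad\langle u,w\rangle=1+\sqrt2+\gamma\langle v_3,a\rangle .$$

If $\Delta\le0.6$, then $|\langle v_3,a\rangle|\le a_3\le L_1\le0.8$. So $\langle u,w\rangle>2.385>\sqrt{5.68}\ge\|w\|_2$.

If $\Delta>0.6$, then $L_2<0.2$. By (12), $a_3^2\ge\Delta$ and $\|a_{4:}\|_2^2\le2L_2^2<0.08$. Suppose that $v_3\ne e_3$, and apply Lemma 3 to $e_3$ and $v_3$. Here $t\ge\sqrt{0.6}-0.2>0.57$. Given $\xi_1=\xi_2=0$, the variable $U$ is centered with variance below $0.04$, so $|U|<t/2$ with conditional probability at least $\frac12$. Lemma 3 then gives $\langle e_3-v_3,h\rangle\ge\frac1{16}$, contradicting (8).

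Hence $v_3=e_3$, and $\langle v_3,a\rangle\ge\sqrt\Delta\ge\Delta^2$. Since $\gamma<1/(4\sqrt6)$,
$$\langle u,w\rangle\ge\sqrt6-\gamma(1-\Delta^2)\ge\sqrt6-\frac{1-\Delta^2}{4\sqrt6}\ge\|w\|_2 .\qquad∎$$

For noisy data we need a version for approximately correct comparison rules. We use the perturbation argument of Brøndsted & Rockafellar (1965). Write $W=\langle\theta^*,\xi\rangle$ and
$$\zeta(\sigma)=\mathbb E\big[\min(|W|,1)\,|\sigma(\xi)-\operatorname{sign}W|\big].$$

**Lemma 5 (Stability)** *If $\|g-h_\sigma\|_2\le\eta_0/3$, then $\angle(\Phi(g),\theta^*)\le\rho^*+C\zeta(\sigma)$.*

*Proof:* We may assume $\zeta=\zeta(\sigma)\le\eta_0^2/36$, since the bound is otherwise trivial for large $C$. Let $\bar\sigma$ equal $\sigma$ where $|W|\le1$, and $\operatorname{sign}W$ elsewhere. Then $\mathbb E(\sigma-\bar\sigma)^2\le2\zeta$, and Cauchy–Schwarz gives
$$\|h_\sigma-h_{\bar\sigma}\|_2\le2\sqrt\zeta\le\eta_0/3 .$$

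The convex function $J(v)=N(v)-\langle h_{\bar\sigma},v\rangle$ is nonnegative, and $J(\theta^*)\le2\zeta$. Let $a$ minimize $J(v)+\frac{\eta_0}3\|v-\theta^*\|_2$. Then $\|a-\theta^*\|_2\le6\zeta/\eta_0<1$. By optimality, some $h\in\partial N(a)$ satisfies $\|h-h_{\bar\sigma}\|_2\le\eta_0/3$.

Thus $\|g-h\|_2\le\eta_0$, and Lemma 4 gives $\angle(\Phi(g),a)\le\rho^*$. Finally, $\angle(a,\theta^*)\le\arcsin(6\zeta/\eta_0)\le C\zeta$. ∎

### 4.3. Proofs of the Theorems

**Proof of Theorem 1:** Equivalent vectors have the same zeros, the same signs and the same ordering of absolute values. Delete the zeros, apply a signed permutation and rescale, so that
$$1=a_1\ge\dots\ge a_p>0,\qquad1=b_1\ge\dots\ge b_p>0,$$
now with any $p\ge1$.

(a) Induct on $p$, the case $p=1$ being trivial. Put $A=\|a_{2:}\|_2$ and $B=\|b_{2:}\|_2$, and assume $A\le B$ by symmetry.

Cut $\{2,\dots,p\}$ from left to right into blocks $I_1,\dots,I_K$, each as long as possible subject to $\sum_{i\in I_j}a_i\le a_1=1$. By equivalence, $\sum_{i\in I_j}b_i\le1$ as well.

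Let $j<K$. The entry of $a$ following $I_j$ does not fit into $I_j$ and is no larger than any entry of it. So $\sum_{I_j}a_i>\frac12$, and $\sum_{I_j}a_i^2\ge1/(4|I_j|)$. Every entry of $b$ in $I_{j+1}$ is at most $1/|I_j|$. Therefore
$$\sum_{I_{j+1}}b_i^2\le\frac1{|I_j|}\le4\sum_{I_j}a_i^2 .$$
Adding $\sum_{I_1}b_i^2\le1$ gives $B^2\le1+4A^2$.

If $B\le2A$, then $A^2+B^2\le\frac52AB$. If $B>2A$, then $A^2+B^2\le1+5A^2\le1+\frac52AB$. In both cases,
$$\|a\|_2^2\|b\|_2^2\le2+\tfrac52AB+A^2B^2<(\sqrt2+AB)^2 .$$
The vectors $a_{2:}$ and $b_{2:}$ are equivalent, so induction gives $\sqrt2\langle a,b\rangle\ge\sqrt2+AB$. Hence $\cos\angle(a,b)>1/\sqrt2$.

(b) The first inequality holds because, for unit $a$, $\sin\angle(a,b)=\min_t\|a-tb\|_2$. The second is homogeneous. By duality,
$$\min_t\|a-tb\|_1=\max\{\langle a,z\rangle:z\in[-1,1]^p,\ \langle b,z\rangle=0\}.$$
An optimal vertex $z$ has at most one coordinate outside $\{\pm1\}$. Round it down to obtain $\xi\in\{-1,0,1\}^p$. Then $\langle b,\xi\rangle\le0$, so $\langle a,\xi\rangle\le0$. Hence $\langle a,z\rangle\le\langle a,z-\xi\rangle\le\|a\|_\infty$. ∎

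**Proof of Theorem 2:** Let $h=h(\theta^*)$. By symmetry, $h_i=0$ whenever $\theta_i^*=0$, and $h_i=h_j$ whenever $\theta_i^*=\theta_j^*$. So $h\in\mathcal C$, and the definition of $\tilde h$ gives
$$\|\tilde h-h\|_2^2\le2\langle\hat h-h,\tilde h-h\rangle .$$

For a fixed unit $v$, $\langle v,\hat h\rangle$ is a second-order U-statistic whose kernel has sub-Gaussian norm at most $C$. It therefore satisfies $\mathbb P(|\langle v,\hat h-h\rangle|>t)\le2e^{-cnt^2}$ (Chen & Banerjee, 2017, Lemma 2). The vector $\tilde h-h$ lies in one of $M^2$ subspaces of dimension at most $2k$. The unit sphere of each has a $\frac12$-net of size at most $5^{2k}$. By a union bound, with probability at least $1-e^{-\tau}$,
$$\|\tilde h-h\|_2\le C\eta_n . \tag{13}$$
Since $\|h\|_2\ge N(\theta^*)\ge1$, this gives $\angle(\tilde h,h)\le C\eta_n$.

By (6) and (7), $\cos\angle(h,\theta^*)=N(\theta^*)/\|h\|_2\ge\sqrt3/2$. So $\angle(h,\theta^*)\le30^\circ$.

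Next let $\mu=\|\theta^*\|_\infty$. Conditioning on $\xi_j$ gives
$$|h_j|\le\mathbb P\Big(\Big|\sum_{i\ne j}\theta_i^*\xi_i\Big|\le\mu\Big)\le C\mu . \tag{14}$$
The last step is the Berry–Esseen theorem if $\mu\le\frac12$, and is trivial otherwise. By (5) and (14),
$$\|h\|_2\le N(h/\|h\|_2)\le\tfrac2{\sqrt\pi}(1+C\mu^2),\qquad N(\theta^*)\ge\tfrac2{\sqrt\pi}(1-\mu^2/8).$$
Hence $\cos\angle(h,\theta^*)\ge1-C\mu^2$, so $\angle(h,\theta^*)\le C\mu$.

For sharpness, take $\theta^*\propto(1,t,\dots,t^{s-1},0,\dots,0)$ with $0<t<\frac12$. The first nonzero entry among $\xi_1,\dots,\xi_s$ decides the sign of $W$, so $h=(1,\frac12,\dots,2^{1-s},0,\dots,0)$. As $t\to0$ and $s\to\infty$, $\angle(h,\theta^*)\to30^\circ$. By (13), $\tilde h\to h$ in probability as $n\to\infty$. ∎

**Proof of Theorem 3:** (a) If $n\ge C(d+\tau)$, then (13) gives $\|\tilde h-h(\theta^*)\|_2\le\eta_0$, and Lemma 4 bounds the error by $\rho^*$.

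By (13) and (14), $\|\tilde h\|_\infty\le C(\|\theta^*\|_\infty+\eta_n)$. If the right side is at most $0.3$, then $\Phi(\tilde h)=\tilde h$, and the bound of Theorem 2 holds on the same event. Otherwise the second term of the minimum exceeds $\rho^*$ for large $C$.

(b) All vectors $(a_1,a_2,a_3,0,\dots,0)$ with $a_1>a_2+a_3$ and $a_2>a_3>0$ are equivalent. Omitting trailing zeros, the closure of this set contains
$$w_1=(1,0,0),\qquad w_2=(1,1,0),\qquad w_3=(2,1,1).$$
The vector $u=(1,\sqrt2-1,\gamma)$ satisfies $\langle u,w_j\rangle=\|w_j\|_2$ for each $j$. It also equals $\sum_j\lambda_jw_j$, with positive coefficients
$$(\lambda_1,\lambda_2,\lambda_3)=(2-\sqrt2-\gamma,\ \sqrt2-1-\gamma,\ \gamma).$$
Consequently $\sum_j\lambda_j\|w_j\|_2=\|u\|_2^2$. For every unit vector $\hat\theta$,
$$\sum_j\lambda_j\|w_j\|_2\cos\angle(\hat\theta,w_j)=\langle\hat\theta,u\rangle\le\|u\|_2 .$$
So some $j$ has $\cos\angle(\hat\theta,w_j)\le1/\|u\|_2=\cos\rho^*$.

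Choose three equivalent unit vectors within angle $\nu$ of $w_1,w_2,w_3$, with transfers that produce identical data. Every output is at least $\rho^*-\nu$ away from one of them. Hence, for one of them, this happens with probability at least $\frac13$. ∎

**Proof of Theorem 4:** By (3) and Lemma 2(c),
$$|\psi(w)|\ge\tfrac\beta5\min(|w|,1). \tag{15}$$
We use the standard bound that an empirical average over $m$ points, indexed by a class of VC dimension $k$, has expected uniform deviation at most $C\sqrt{k/m}$ (Vershynin, 2018, Theorem 8.3.23). By symmetrization and contraction, this also holds with a bounded multiplier.

(a) Let $S(b)=\mathbb E[\psi(W)\operatorname{sign}\langle b,\xi\rangle]$. Open halfspaces through the origin with normal in a fixed $k$-dimensional subspace have VC dimension at most $k$. Apply the VC bound and the bounded differences inequality in each subspace, and take a union bound. With probability at least $1-e^{-\tau}$, the empirical version of $S$ is within $C\eta_n$ of $S$ throughout $\mathcal C$.

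For $\sigma=\operatorname{sign}\langle\hat b,\cdot\rangle$, (15) then gives
$$\tfrac\beta5\,\zeta(\sigma)\le S(\theta^*)-S(\hat b)\le C\eta_n .$$
Lemma 5 finishes the proof.

(b) We use the calibrated multiaccuracy method of Gopalan et al. (2023), which Gollakota et al. (2023) applied to single-index models. Fix $0<\delta<1$ and start from the function $q\equiv0$. The *tests* for $q$ are the functions $\langle v,\xi\rangle$ with unit $v\in\mathcal C$, and the functions $\pm\mathbf 1\{q(\xi)\ge r\}$ with $r\in\mathbb R$.

In each round, draw $C(d+\tau+\log(1/\delta))/\delta^2$ fresh pairs. Find a test $\phi$ that maximizes the empirical mean of $(z-q)\phi$, using one projection and one sort. If this mean is at most $2\delta$, stop. Otherwise replace $q$ by $q+\delta\phi$, clipped to $[-1,1]$.

By the net and VC bounds used above, with probability at least $1-e^{-\tau}$ all these empirical means are within $\delta$ of their expectations during the first $\lfloor\delta^{-2}\rfloor+1$ rounds. Since $\mathbb E\phi^2\le1$, each update then lowers $\mathbb E(\psi(W)-q)^2$ by at least $\delta^2$. So the procedure stops within those rounds, with
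$$|\mathbb E[(\psi(W)-q)\phi]|\le3\delta\quad\text{for every test }\phi. \tag{16}$$

Let $T=\delta^{-1/2}$ and $H(r)=\sup\{w\in[-T,T]:\psi(w)\le r\}$, with $\sup\emptyset=-T$. This function is nondecreasing, and $H(0)=0$. Consider
$$Y=(\psi(W)-q)(W-H(q)).$$
The function $W$ is a test, and $H(q)$ is a combination of tests with total absolute weight at most $3T$. So (16) gives $\mathbb EY\le3\delta(1+3T)\le12\sqrt\delta$.

On the other hand:

- $Y\ge0$ when $|W|\le T$;
- $Y\ge-4|W|$ when $|W|>T$, and $\mathbb E[|W|\mathbf 1\{|W|>T\}]\le1/(2T)$;
- $Y\ge|W\psi(W)|$ whenever $qW\le0$.

With (15), these give
$$\tfrac\beta5\,\mathbb E\big[\min(|W|,1)^2\,\mathbf 1\{qW\le0\}\big]\le14\sqrt\delta .$$
By Cauchy–Schwarz, $\sigma=\operatorname{sign}q$ has $\zeta(\sigma)\le C\delta^{1/4}\beta^{-1/2}$. Take $\delta=c\beta^2\nu^4$.

Finally, let $g$ be the average of $2\sigma(\xi)\xi$ over $C(p+\tau)$ vectors $\xi$ generated by the algorithm. By a net bound, $\|g-h_\sigma\|_2\le\eta_0/3$ with probability at least $1-e^{-\tau}$. Lemma 5 shows that $\Phi(g)$ has error at most $\rho^*+\nu$. ∎

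## 5. Conclusion

Rademacher measurements hide a limited amount of information about a monotone single-index model, and the worst case already occurs in three dimensions. Indistinguishable parameters are less than $45^\circ$ apart, the U-statistic of Chen & Banerjee has worst-case noiseless error $30^\circ$, and a closed-form correction reaches the minimax value $\rho^*$. The angles are exact, but the absolute constants in our sample sizes are large and have not been optimized. It remains open whether the rate in Theorem 4(a) can be attained in polynomial time.
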